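# A Stirling formula for symmetric towers of finite groups and the integrality of the entropic index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multinomial coefficients are indices of subgroups of symmetric groups, and Stirling's formula turns them into Shannon entropy. We replace the symmetric groups by an arbitrary *symmetric tower*: a family of finite groups $G_A$, indexed by finite sets and functorial for injections, such that $G_A\cap G_B=G_{A\cap B}$. We prove that if $\ln|G_n|$ is nonconstant and bounded by a polynomial in $n$, then it is asymptotic to $n^d\ln Q/d!$ or to $\kappa\, n^d\ln n/(d-1)!$, for some integers $d\ge1$, $Q\ge 2$, $\kappa\ge1$. All these values occur. No finite generation, linearity or solvability is assumed; the proof uses the classification of finite simple groups. For *monoidal* towers, such as the automorphism groups of the free algebras of a locally finite variety, the indices of block subgroups are Fontené-Ward multinomial coefficients, hence $1$-cocycles in combinatorial information cohomology. We deduce that a nonzero multiple of the $\alpha$-entropy is the growth rate of such a cocycle if and only if $\alpha$ is an integer. For this class of counting problems, this settles a question of Vigneaux.

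## 1. Motivations and main results

A multinomial coefficient is the index of a subgroup. Let $n=k_1+\dots+k_s$ and $p_i=k_i/n$. Stirling's formula for the order of the symmetric group $\mathfrak S_n$ gives
$$
\ln\,[\mathfrak S_n:\mathfrak S_{k_1}\times\dots\times\mathfrak S_{k_s}]=nS_1(p)+o(n),\tag{1}
$$
where $S_1(p)=-\sum_i p_i\ln p_i$ is Shannon entropy. The general linear groups over $\mathbb F_q$ lead to a different function:
$$
\ln\,[GL_n:GL_{k_1}\times\dots\times GL_{k_s}]=n^2(\ln q)\,S_2(p)+O(1).\tag{2}
$$
Here
$$
S_\alpha(p)=\frac{1}{\alpha-1}\Big(1-\sum_{i=1}^s p_i^\alpha\Big),\qquad \alpha>0,\ \alpha\ne1,
$$
is the $\alpha$-entropy of Havrda, Charvát and Tsallis.

Both indices are *Fontené-Ward coefficients*, that is, quotients
$$
\frac{[n]_D!}{[k_1]_D!\cdots[k_s]_D!},\qquad [n]_D!=D_1D_2\cdots D_n,
$$
for a positive sequence $D$ with $D_1=1$. Information cohomology, introduced by Baudot and Bennequin [1] and developed in [13], explains their relation with entropy. Each $S_\alpha$ is a $1$-cocycle for a module of probabilistic functionals. Vigneaux [15] showed that the Fontené-Ward coefficients are, under a nondegeneracy condition, the $1$-cocycles for a module of combinatorial functionals, and that the cocycle condition survives in limits like (1) and (2).

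The cocycle condition puts no restriction on $\alpha$: for any $\alpha\neq1$, the real sequence $D_n=\exp(n^{\alpha-1}-1)$ produces a multiple of $S_\alpha$ [15]. Suyari [12] had also attached real-valued multinomial coefficients to these entropies, by deforming the product. Such numbers need not count anything. The case $\alpha=2$ received an enumerative meaning in [14], and [15] ends by asking whether the coefficients related to the other values of $\alpha$ have a combinatorial or statistical interpretation.

We study this question for the counting problems that have the form of (1) and (2). A system with $n$ interchangeable constituents has a finite group of symmetries $G_n$. Each set $A$ of constituents determines a subgroup $G_A$ of symmetries that involve only $A$, and a symmetry that lies in both $G_A$ and $G_B$ involves only $A\cap B$. We call this a *symmetric tower* (Definition 1). It has *polynomial growth* if $\ln|G_n|$ is bounded by a polynomial in $n$. Our main result is that every such tower obeys a Stirling formula.

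**Theorem 1.** *Let $G$ be a symmetric tower of polynomial growth such that $|G_n|$ is not constant. Then there is an integer $d\geq1$ such that, with $\delta=1/(3d)$, one of the following holds.*

*(I) For some integer $Q\ge2$,*
$$
\ln|G_n|=\frac{\ln Q}{d!}\,n^d+O(n^{d-\delta}).
$$

*(II) For some integer $\kappa\ge1$ and some real number $a$,*
$$
\ln|G_n|=\frac{\kappa}{(d-1)!}\,n^d\ln n+a\,n^d+O(n^{d-\delta}).
$$

*Every pair $(d,Q)$ and every pair $(d,\kappa)$ occurs.*

A tower is *monoidal* if $G_\emptyset$ is trivial, symmetries of disjoint sets commute, and the permutations of the constituents are themselves symmetries (Definition 2). In this case
$$
W_G(k_1,\dots,k_s)=[G_n:G_{k_1}\times\dots\times G_{k_s}]\tag{3}
$$
is an integer-valued Fontené-Ward coefficient. It counts the decompositions of the system into subsystems of sizes $k_1,\dots,k_s$.

**Theorem 2.** *(a) Let $G$ be a nontrivial monoidal tower of polynomial growth. If $d=1$, then $G$ is of type (II). For fixed $s$ and $n\to\infty$, uniformly in $p=(k_i/n)$,*
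$$
\ln W_G(k_1,\dots,k_s)=\big(S_d(p)+o(1)\big)\cdot
\begin{cases}
\kappa\, n& \text{if } d=1,\\[2pt]
\dfrac{(d-1)\ln Q}{d!}\,n^d&\text{if } d\ge2,\text{ in type (I)},\\[6pt]
\dfrac{\kappa}{(d-2)!}\,n^d\ln n&\text{if } d\geq 2,\text{ in type (II)}.
\end{cases}
$$

*(b) Let $\alpha>0$. There exist a monoidal tower $G$ and a constant $\lambda\neq0$ such that $\ln W_G=\lambda n^\alpha S_\alpha(p)+o(n^\alpha)$ if and only if $\alpha$ is an integer.*

For an integer $\alpha\ge2$, one can take $W_G$ to be the number of decompositions of a free nilpotent algebra as a coproduct of free subalgebras. The obstruction for the other values concerns the counts (3) only. Section 5 shows that it disappears, for every $\alpha>1$, if either the symmetry or the intersection property is dropped.

The closest earlier results belong to representation stability. A symmetric tower is an FI-group, that is, a group-valued functor on finite sets and injections; the monoidal ones are instances of the families of automorphism groups studied by Randal-Williams and Wahl [11]. Church, Ellenberg, Farb and Nagpal [2], [3, Thm. B] proved that the dimension of a finitely generated FI-module over a field is eventually polynomial, and Ramos, Speyer and White [10] described finitely generated FI-sets. For one special kind of tower, the relatively free groups, the study of orders goes back to Higman [6]. Theorem 1 is a nonabelian counterpart of the polynomiality theorem, with the intersection property and a growth bound in place of finite generation. The groups $G_n$ can have arbitrary composition factors, and those of $G_n$ need not persist in $G_{n+1}$. We know of no earlier result that constrains the exponent in this generality.

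The proof works inside a single large group $G_N$. Every smaller $G_n$ has nearly the same logarithmic order as the centralizer of a permutation of prime order $\ell\approx\sqrt N$. We choose $\ell$ so that it accounts for a negligible part of $\ln|G_N|$, and then compute this centralizer one chief factor at a time. This idea comes from the theory of coprime action, in particular from Wielandt's work on orders of fixed point groups [16]. The result is an approximate formula for $n\mapsto\ln|G_n|$ on $[0,N]$, built from polynomials with nonnegative coefficients. Comparing two scales shows that a single degree dominates.

Section 2 introduces towers. Section 3 counts fixed points, Section 4 proves Theorem 1, and Section 5 returns to the entropies.

## 2. Symmetric towers and their cocycles

Let $\mathbb N^*=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. We denote by $\mathfrak S_\infty$ the group of finitely supported permutations of $\mathbb N^*$, and by $\mathfrak S_A$ and $\mathfrak A_A$ the symmetric and alternating groups of a subset $A$. We abbreviate $\mathfrak A_{[N]}$ to $\mathfrak A_N$.

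**Definition 1.** A *symmetric tower* is a group $G$, with an action of $\mathfrak S_\infty$ by automorphisms, that is the union of finite subgroups $G_A$, indexed by the finite sets $A\subset\mathbb N^*$, such that

- (T1) $\sigma(G_A)=G_{\sigma A}$ for every $\sigma\in\mathfrak S_\infty$;
- (T2) a permutation that fixes $A$ pointwise fixes $G_A$ pointwise;
- (T3) $G_A\cap G_B=G_{A\cap B}$.

We write $G_n=G_{[n]}$ and $h(n)=\ln|G_n|$.

By (T3), $A\subset B$ implies $G_A\subset G_B$. By (T1), $\ln|G_A|=h(|A|)$.

**Lemma 1.** *The function $h$ is nondecreasing and convex. In particular,*
$$
0\le h(k+1)-h(k)\le h(2N)/N\qquad\text{for }0\le k\le N,\tag{4}
$$
*and $\liminf h(n)/n>0$ unless $h$ is constant.*

*Proof.* Let $A$ and $B$ be distinct $n$-element subsets of $[n+1]$. Then
$$
|G_{n+1}|\ge|G_AG_B|=\frac{|G_A||G_B|}{|G_A\cap G_B|}=\frac{|G_n|^2}{|G_{n-1}|}.
$$
So the increments of $h$, which are nonnegative, are nondecreasing. Both remaining assertions follow. ∎

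**Definition 2.** A symmetric tower is *monoidal* if

- $G_\emptyset=1$;
- $G_A$ and $G_B$ commute whenever $A\cap B=\emptyset$;
- $\mathfrak S_\infty$ acts by conjugation, through a homomorphism $\iota:\mathfrak S_\infty\to G$ such that $\iota(\mathfrak S_A)\subset G_A$ for all $A$.

If $G$ is monoidal and $[n]=A_1\sqcup\dots\sqcup A_s$, multiplication is a homomorphism $\prod_i G_{A_i}\to G_n$. It is injective by (T3). Thus (3) is well defined, and it is the Fontené-Ward coefficient of the sequence $D_n=|G_n|/(|G_1||G_{n-1}|)$. For an array $(k_{ij})$ with row sums $k_i$, the multiplicativity of indices gives
$$
W_G\big((k_{ij})_{i,j}\big)=W_G(k_1,\dots,k_s)\prod_{i=1}^s W_G\big((k_{ij})_j\big),
$$
which is the combinatorial $1$-cocycle condition of [15].

**Lemma 2.** *A nontrivial monoidal tower satisfies $|G_n|\ge n!$.*

*Proof.* If $\iota$ is not injective, its kernel contains all even permutations. Given $g\in G_A$, choose an even $\sigma$ with $\sigma A\cap A=\emptyset$. Then $g=\sigma(g)\in G_A\cap G_{\sigma A}=1$, so the tower is trivial. ∎

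**Example 1 (free algebras).** Consider a nontrivial locally finite variety of algebras, in the sense of universal algebra. Let $F$ be its free algebra on $x_1,x_2,\dots$, and let $F_A$ be the subalgebra generated by the $x_a$ with $a\in A$. Let $G_A$ consist of the automorphisms of $F$ that preserve $F_A$ and fix every $x_b$ with $b\notin A$. Then $G_A\cong\operatorname{Aut}F_A$, and these groups form a monoidal tower.

Only (T3) needs an argument. An element of $G_A\cap G_B$ fixes the generators outside $A\cap B$ and maps the others into $F_A\cap F_B$. Suppose that $a_0\in A\cap B$, and consider the endomorphism that fixes $x_a$ for $a\in A$ and sends the other generators to $x_{a_0}$. It fixes $F_A$ and maps $F_B$ into $F_{A\cap B}$. Hence $F_A\cap F_B=F_{A\cap B}$, as required.

Here $W_G(k_1,\dots,k_s)$ counts the tuples of free subalgebras, of ranks $k_1,\dots,k_s$, of which $F_{[n]}$ is the coproduct. Sets and vector spaces give (1) and (2).

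**Example 2 (circuits).** Let $G$ be a group of reversible or quantum circuits, each acting on finitely many of the wires $1,2,\dots$, that is stable under relabeling the wires. Let $G_A$ consist of the elements that act only on the wires in $A$. If these groups are finite, they form a symmetric tower.

**Example 3 (all leading terms).** Fix $d\ge1$, $Q\ge2$ and $\kappa\ge1$. With the evident inclusions and actions, the groups
$$
H_A=\prod_{\substack{J\subset A\\|J|=d}}\mathbb Z/Q,
\qquad
H'_A=\prod_{\substack{J\subset A\\|J|=d-1}}(\mathfrak S_{A\setminus J})^\kappa
$$
form symmetric towers. They satisfy
$$
\ln|H_n|=\binom nd\ln Q,\qquad \ln|H'_n|=\kappa\binom n{d-1}\ln\,(n-d+1)!\,.
$$
This proves the last assertion of Theorem 1. For $d=1$, the tower $H'$ is monoidal. For $d\ge2$, the towers $H_A\rtimes\mathfrak S_A$ and $H'_A\rtimes\mathfrak S_A$ are monoidal and have the same leading terms as $H$ and $H'$.

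## 3. Fixed points of permutations of prime order

If $c$ acts on a finite group $\Gamma$, we write $C_\Gamma(c)$ for the subgroup of fixed points. For a prime $\ell$, we write $|\Gamma|_\ell$ for the order of a Sylow $\ell$-subgroup.

**Lemma 3.** *Let $G$ be a symmetric tower, and let $c\in\mathfrak S_N$ be a product of $m$ disjoint $\ell$-cycles. Then*
$$
0\le\ln|C_{G_N}(c)|-h(N-m\ell)\le h(N)-h(N-m).
$$

*Proof.* Put $C=C_{G_N}(c)$, and let $A\subset[N]$ be the set of fixed points of $c$. By (T2), $G_A\subset C$. This is the first inequality.

Let $B$ be obtained from $[N]$ by removing one point from each of the $m$ cycles, so that $\bigcap_i c^iB=A$. By (T1), an element of $C\cap G_B$ belongs to every $G_{c^iB}$. Hence $C\cap G_B=G_A$ by (T3), and $[C:G_A]\le[G_N:G_B]$. ∎

In a coprime action, fixed points lift from quotients. The next lemma bounds the failure of this property in general.

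**Lemma 4.** *Let a group $\langle c\rangle$ of prime order $\ell$ act on a finite group $\Gamma$. Let $1=\Gamma_0\subset\dots\subset\Gamma_r=\Gamma$ be invariant normal subgroups of $\Gamma$. Then*
$$
0\le\sum_{i=1}^r\ln|C_{\Gamma_i/\Gamma_{i-1}}(c)|-\ln|C_\Gamma(c)|\le\ln|\Gamma|_\ell .
$$

*Proof.* Put $R=\Gamma_1$. By induction, applied to $\Gamma/R$, it suffices to show that
$$
1\le\frac{|C_R(c)|\,|C_{\Gamma/R}(c)|}{|C_\Gamma(c)|}\le|R|_\ell.\tag{5}
$$
We work in $\Gamma\rtimes\langle c\rangle$. Let $H\subset\Gamma$ be the preimage of $C_{\Gamma/R}(c)$; it contains $C_\Gamma(c)$. The $H$-conjugacy class of $c$ lies in the coset $Rc$. It is a union of $R$-classes, say $t$ of them, which have equal size because $R$ is normal in $H$. Therefore
$$
[H:C_\Gamma(c)]=t\,[R:C_R(c)],
$$
and the quotient in (5) equals $t$.

Let $U$ be a Sylow $\ell$-subgroup of $R\langle c\rangle$ containing $c$. Since $R\langle c\rangle=RU$, every element of order $\ell$ in $Rc$ is $R$-conjugate to an element of $U\cap Rc$. This set has $|R|_\ell$ elements, so $t\le|R|_\ell$. ∎

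We now fix the notation for the rest of this section and for Section 4.1. Let $K$ be a positive integer and let $N$ be sufficiently large in terms of $K$. **Implicit constants depend only on $K$.** Let $\ell$ be a prime in $[\sqrt N,2\sqrt N]$, and put
$$
\varepsilon=N^{-1/2},\qquad M=\lfloor N/\ell\rfloor-1.
$$
Thus $M\le\sqrt N$ and $\ell\le N-M\ell<2\ell$.

For $0\le n\le N$, we say that $c\in\mathfrak A_N$ has *type $n$* if it is a product of
$$
m=\min\{M,\lfloor(N-n)/\ell\rfloor\}
$$
disjoint $\ell$-cycles. It then has about $n$ fixed points:
$$
n\le N-m\ell<n+2\ell.\tag{6}
$$
The identity has type $N$.

Let $\mathcal H$ be the set of polynomials $\sum_k\mu_kx^k/k!$ whose coefficients $\mu_k$ are nonnegative integers. It is closed under sums and products.

We use the following case of [4, Thm. 5.2A]. *If $r$ is fixed and $|\Omega|$ is large, every subgroup of $\mathfrak A_\Omega$ of index less than $\binom{|\Omega|}r$ preserves a set $\Delta$ with $|\Delta|<r$ and contains $\mathfrak A_{\Omega\setminus\Delta}$.*

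**Lemma 5.** *Let $\Omega\subset[N]$ with $|\Omega|\ge N-K$, and let $\mathfrak A_\Omega$ act on a set $Y$ with $|Y|\le N^K$.*

1. *There are sets $\Delta_y\subset\Omega$ of size at most $K$, depending equivariantly on $y\in Y$, such that $\mathfrak A_{\Omega\setminus\Delta_y}$ fixes $y$. An element $c\in\mathfrak A_\Omega$ of type $n$ fixes $y$ if and only if $c\in\mathfrak A_{\Omega\setminus\Delta_y}$.*
2. *There is $f\in\mathcal H$, of degree at most $K$, such that for all $n$ and all $c\in\mathfrak A_\Omega$ of type $n$,*
$$
|Y^c|=f(n)+O(\varepsilon|Y|).
$$
*The polynomial $f$ is a nonzero monomial if the action is transitive, and it is nonconstant if the action is nontrivial.*

*Proof.* It suffices to treat one orbit. Apply the quoted theorem, with $r=K+1$, to the stabilizer of a point $y_0$. It gives a set $\Delta$ of some size $j\le K$, and we put $\Delta_{\sigma y_0}=\sigma\Delta$. If $c$ fixes $y$, it preserves $\Delta_y$. Since $j<\ell$, it then fixes $\Delta_y$ pointwise. This proves the first part.

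The map $y\mapsto\Delta_y$ is onto the $j$-element subsets of $\Omega$, and its fibers have a common size $u$. By (6), $c$ fixes $n'=n+O(\sqrt N)$ points of $\Omega$. Hence
$$
|Y^c|=u\binom{n'}j=u\,\frac{n^j}{j!}+O(\varepsilon uN^j),
\qquad |Y|=u\binom{|\Omega|}j\asymp uN^j.
$$
Take $f=ux^j/j!$. If $j=0$, the orbit is a single point. ∎

For $|\Omega|\ge8$, the universal central extension $\widetilde{\mathfrak A}_\Omega$ of $\mathfrak A_\Omega$ is a double cover, by Schur's theorem. Since $\ell$ is odd, an element $c$ with $c^\ell=1$ has a unique lift $\tilde c$ with $\tilde c^{\,\ell}=1$. The next proof counts conjugate characters of an abelian subgroup, a classical way of bounding degrees of representations (see for instance [9]).

**Lemma 6.** *Let $\Omega$ be as in Lemma 5. Let $V$ be a representation of $\widetilde{\mathfrak A}_\Omega$ of dimension $v\le N^K$, over a field of characteristic different from $\ell$. There is $f\in\mathcal H$, of degree at most $3K$, such that for all $n$ and all $c\in\mathfrak A_\Omega$ of type $n$,*
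$$
\dim V^{\tilde c}=f(n)+O(\varepsilon v).
$$
*Every eigenvalue of $\tilde c$ other than $1$ has multiplicity at most $v/(\ell-1)$. In particular, $v\ge\ell-1$ if the lift of an $\ell$-cycle acts nontrivially.*

*Proof.* We may assume that the field is algebraically closed. Write $c=c_1\cdots c_m$, and complete these cycles to a family of disjoint $\ell$-cycles $c_1,\dots,c_M$ in $\Omega$. At least $\ell-K\ge2$ points of $\Omega$ remain unused. The preimage of $\langle c_1,\dots,c_M\rangle$ in the double cover splits, so the lifts $\tilde c_i$ generate an elementary abelian group of rank $M$. Fix a primitive $\ell$-th root of unity $\zeta$. Then
$$
V=\bigoplus_{\chi\in\mathbb F_\ell^M}V_\chi,
$$
where $\tilde c_i$ acts on $V_\chi$ by $\zeta^{\chi_i}$.

By conjugation in $\mathfrak S_\Omega$, one can permute the $c_i$ arbitrarily and raise each of them to any nonzero power. A transposition of two unused points makes the conjugating permutation even if necessary. Its lift acts in the same way on the $\tilde c_i$. Therefore $\dim V_\chi$ depends only on the number $w$ of nonzero coordinates of $\chi$; call it $\mu_w$. All families $c_1,\dots,c_M$ are conjugate in $\mathfrak A_\Omega$, so $\mu_w$ does not depend on $c$ or $n$. We have
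$$
v=\sum_w\mu_w\binom Mw(\ell-1)^w.
$$
Since $\ell-1\ge N^{1/3}$, it follows that $\mu_w=0$ for $w>3K$, and then that $v\asymp\sum_w\mu_wN^w$.

The element $\tilde c$ acts on $V_\chi$ by $\zeta^{\chi_1+\dots+\chi_m}$. By (6), $(M-m)(\ell-1)=n+O(\sqrt N)$. So the characters with $\chi_1=\dots=\chi_m=0$ contribute to $V^{\tilde c}$ the dimension
$$
\sum_w\mu_w\binom{M-m}w(\ell-1)^w=\sum_w\mu_w\frac{n^w}{w!}+O(\varepsilon v).
$$
Group the other characters into classes of size $\ell-1$, by letting the first nonzero coordinate run through $\mathbb F_\ell^*$. Within one class, the spaces $V_\chi$ have equal dimensions and the eigenvalues of $\tilde c$ are distinct. Hence these characters contribute at most $v/(\ell-1)$ to any one eigenvalue. Take $f=\sum_w\mu_wx^w/w!$. ∎

## 4. The Stirling formula

### 4.1. Computation of centralizers

We use the classification of finite simple groups and the following standard facts; see [5] and [7, Ch. 2 and 5]. Let $L$ be a nonabelian finite simple group.

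- (F1) $L$ is alternating, classical, exceptional of Lie type, or one of finitely many other groups. The group $\operatorname{Out}L$ is solvable.
- (F2) If $L$ is of Lie type in characteristic $\ell$, then $|L|\le|L|_\ell^3$.
- (F3) An exceptional group of Lie type has a faithful projective representation of dimension at most $248$ in its defining characteristic.
- (F4) A classical group has the form $L=\widehat L/Z$, where $\widehat L\subset\operatorname{Isom}(V)$ has index at most $\max(4,|\mathbb F|)$ and $Z$ consists of scalars. Here $V$ is a vector space of dimension $v$ over a finite field $\mathbb F$. It carries the zero form, a nondegenerate hermitian or symplectic form, or a quadratic form with nondegenerate polarization. For every such space,
$$
\ln|\operatorname{Isom}(V)|=\big(\theta v^2+O(v)\big)\ln|\mathbb F|,\tag{7}
$$
where $\theta=1$ for the zero form and $\theta=1/2$ otherwise.

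Put $\Lambda(y)=y\ln y-y$, with $\Lambda(0)=0$.

**Proposition 1.** *Let $\mathfrak A_N$ act on a group $T$ of order at most $2^{N^K}$. Suppose that $T$ is elementary abelian, or is a direct product of nonabelian simple groups that $\mathfrak A_N$ permutes transitively. Then there is a function $\Phi_T$ such that, for all $n$ and all $c$ of type $n$,*
$$
\ln|C_T(c)|=\Phi_T(n)+O\big(\varepsilon\ln|T|+\ln|T|_\ell\big).
$$
*It has one of the following forms:*

- *(A) $\Phi_T=f\ln Q$, where $Q\in\mathbb N^*$ and $f\in\mathcal H$ has degree at most $7K$;*
- *(B) $\Phi_T=g\,\Lambda(f)$, where $f,g\in\mathcal H$ have degree at most $K$, $g$ is a nonzero monomial, $f$ is nonconstant, and $f(N)\le2N^K$.*

*Proof.* If $T$ is an $\ell$-group, or a product of groups of Lie type in characteristic $\ell$, take $\Phi_T=0$ and use (F2). If $T$ is an elementary abelian $p$-group with $p\ne\ell$, Lemma 6 gives $\Phi_T=f\ln p$.

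In the remaining case, $T=\prod_{i\in I}L_i$, where the $L_i$ are isomorphic simple groups that are not of Lie type in characteristic $\ell$. Since $|I|\le N^K$, Lemma 5 gives sets $\Delta_i$ and a monomial $g$ with
$$
|I^c|=g(n)+O(\varepsilon|I|).
$$
Fix $i_0\in I$, and put $L=L_{i_0}$ and $\Omega=[N]\setminus\Delta_{i_0}$. Each $\ell$-cycle of $c$ on $I$ contributes a factor $|L|$ to $|C_T(c)|$. Thus
$$
\ln|C_T(c)|=\sum_{i\in I^c}\ln|C_{L_i}(c)|+O(\varepsilon\ln|T|).\tag{8}
$$
The group $\mathfrak A_\Omega$ acts on $L$. If $i\in I^c$, any element of $\mathfrak A_N$ that sends $i$ to $i_0$ conjugates $c$ to an element of $\mathfrak A_\Omega$ of type $n$. It is therefore enough to find a function $\varphi$ such that
$$
\ln|C_L(c)|=\varphi(n)+O(\varepsilon\ln|L|)\tag{9}
$$
for all $c\in\mathfrak A_\Omega$ of type $n$. Indeed, (9) implies $\varphi(n)=O(\ln|L|)$, and then (8) gives the required estimate with $\Phi_T=g\varphi$.

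If $\mathfrak A_\Omega$ acts trivially on $L$, take $\varphi=\ln|L|$, which gives form (A).

Otherwise, since $\mathfrak A_\Omega$ is simple and $\operatorname{Out}L$ is solvable, it acts by conjugation through an embedding $\mathfrak A_\Omega\hookrightarrow L$. For large $N$ this excludes the finitely many other groups in (F1). It also excludes the exceptional groups: the representation in (F3) would lift to $\widetilde{\mathfrak A}_\Omega$, and Lemma 6 would give $248\ge\ell-1$. Two cases remain.

*The group $L$ is alternating.* Write $L=\mathfrak A_Y$. Then $N-K\le|Y|\le N^K$, and $\mathfrak A_\Omega$ acts nontrivially on $Y$. Lemma 5 gives a nonconstant $f$ such that
$$
y:=|Y^c|=f(n)+O(\varepsilon|Y|).
$$
Taking $n=N$ shows that $f(N)\le2|Y|$.

The centralizer of $c$ in the symmetric group of $Y$ has order $y!\,\ell^b\,b!$, where $b=(|Y|-y)/\ell$. The subgroup $C_L(c)$ has index at most $2$ in it, and $\ell^b\,b!\le|Y|^{|Y|/\ell}$. By the usual Stirling formula,
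$$
\ln|C_L(c)|=\Lambda(y)+O(\varepsilon|Y|\ln|Y|).
$$
For $y,y'\in[0,2|Y|]$ one has $|\Lambda(y)-\Lambda(y')|\le1+|y-y'|\ln(2|Y|)$. Moreover $\ln|L|\asymp|Y|\ln|Y|$. So (9) holds with $\varphi=\Lambda(f)$, which gives form (B).

*The group $L$ is classical.* We use the notation of (F4). By (7), $v\le N^K$. The embedding lifts to a homomorphism $\widetilde{\mathfrak A}_\Omega\to\widehat L$, so Lemma 6 applies to $V$. It gives a polynomial $f=\sum_w\mu_wx^w/w!$ and the bound $v\ge\ell-1$. Hence
$$
\ln|L|\asymp v^2\ln|\mathbb F|,\qquad v\ln|\mathbb F|=O(\varepsilon\ln|L|).
$$

The element $\tilde c$ is semisimple, so $V$ is the orthogonal direct sum of $V^{\tilde c}$ and $V'=(\tilde c-1)V$. Its centralizer in $\operatorname{Isom}(V)$ is
$$
\operatorname{Isom}(V^{\tilde c})\times C_{\operatorname{Isom}(V')}(\tilde c).
$$
The second factor lies in the commutant of $\tilde c$ in $\operatorname{End}_{\mathbb F}V'$. The dimension of this commutant is the sum of the squared multiplicities of the eigenvalues other than $1$, so it is at most $v^2/(\ell-1)$. Passing from $\operatorname{Isom}(V)$ to $\widehat L$, and then to $L$, changes the logarithm of the order of the centralizer by $O(\ln|\mathbb F|)$. Applying (7) to $V^{\tilde c}$, we obtain
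$$
\ln|C_L(c)|=\theta f(n)^2\ln|\mathbb F|+O(\varepsilon\ln|L|).
$$

The coefficient of $x^k/k!$ in $f^2$ is $\sum_w\binom kw\mu_w\mu_{k-w}$. It is even for $k\ge1$, because the terms $w$ and $k-w$ agree and a central binomial coefficient is even. So $\theta f^2$ becomes an element $f^*$ of $\mathcal H$ once its constant term is rounded down. The rounding is absorbed by the error term. Thus (9) holds with $\varphi=f^*\ln|\mathbb F|$, which gives form (A). ∎

**Proposition 2.** *Let $G$ be a symmetric tower with $|G_N|\le2^{N^K}$. There exist a polynomial*
$$
P(x)=\sum_{k=0}^{7K}(\ln Q_k)\frac{x^k}{k!},\qquad Q_k\in\mathbb N^*,
$$
*and a finite family of pairs $(g_t,f_t)$ as in (B), such that for all $0\le n\le N$,*
$$
h(n)=P(n)+\sum_tg_t(n)\,\Lambda(f_t(n))+O\big(\varepsilon\,h(2N)\ln N\big).\tag{10}
$$

*Proof.* The number of primes in $[\sqrt N,2\sqrt N]$ is at least a constant times $\sqrt N/\ln N$, and $\sum_\ell\ln|G_N|_\ell=h(N)$. So we can choose $\ell$ in this interval with
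$$
\ln|G_N|_\ell=O(\varepsilon\,h(N)\ln N).\tag{11}
$$

Take a maximal chain of $\mathfrak A_N$-invariant normal subgroups of $G_N$. Each factor is characteristically simple, hence elementary abelian or a direct product of nonabelian simple groups. In the second case, split it according to the orbits of $\mathfrak A_N$ on its simple factors. We obtain a family of groups $T$ to which Proposition 1 applies, with $\prod_T|T|=|G_N|$.

Let $c$ have type $n$. Lemma 3, together with (4) and (6), gives
$$
h(n)=\ln|C_{G_N}(c)|+O(\varepsilon\,h(2N)).
$$
Lemma 4 and Proposition 1 give
$$
\ln|C_{G_N}(c)|=\sum_T\Phi_T(n)+O\big(\varepsilon\,h(N)+\ln|G_N|_\ell\big).
$$
Now use (11), and let $P$ be the sum of the functions $\Phi_T$ of form (A). ∎

All the data in (10) depend on $N$, and we have no uniform bound on the coefficients or on the number of pairs. The rest of the proof uses their positivity and integrality.

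### 4.2. Computation of the exponent

Let $G$ be as in Theorem 1, and put
$$
\rho=\limsup_{n\to\infty}\frac{\ln h(n)}{\ln n}.
$$
Then $\rho$ is finite, and $\rho\ge1$ by Lemma 1. Choose an integer $K>\rho$. Proposition 2 applies to every large $N$, and its error term is at most $N^{\rho-1/2+o(1)}$. From now on, implicit constants may depend on $G$.

For each large $N$, consider the polynomial with nonnegative coefficients
$$
\Pi=P+\sum_tg_tf_t=\sum_{k=0}^{7K}\pi_kx^k.
$$

**Proposition 3.** *For large $N$, one has $\pi_k=0$ for all $k>\rho$, and*
$$
\pi_kN^k\le N^{\rho-\frac{\rho-k}{2\rho}+o(1)}\qquad\text{for all } k\le\rho.\tag{12}
$$
*Moreover, $\rho$ is an integer.*

*Proof.* Put $n_0=\lceil N^{1-1/(2\rho)}\rceil$, so that $n_0\ge\sqrt N$. Each $f_t$ is a nonconstant element of $\mathcal H$, so $f_t(n)\ge n/K!$. For large $N$ and $n_0\le n\le N$, it follows that
$$
f_t(n)\le\Lambda(f_t(n))\le f_t(n)\ln(2N^K).\tag{13}
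$$
By (10) and the first inequality in (13),
$$
\Pi(n)\le h(n)+N^{\rho-1/2+o(1)}\qquad(n_0\le n\le N).\tag{14}
$$

Take $n=N$ in (14). We get $\pi_kN^k\le N^{\rho+o(1)}$. Every nonzero $\pi_k$ is at least $(\ln2)/(7K)!$, so $\pi_k=0$ for $k>\rho$.

Take next $n=n_0$. Since $h(n_0)\le n_0^{\rho+o(1)}=N^{\rho-1/2+o(1)}$, we get $\pi_kn_0^k\le N^{\rho-1/2+o(1)}$. Multiplying by $(N/n_0)^k\le N^{k/(2\rho)}$ gives (12).

Finally, suppose that $\rho$ is not an integer, and put $\eta=(\rho-\lfloor\rho\rfloor)/(2\rho)$, so that $0<\eta<1/2$. The two previous assertions give $\Pi(N)\le N^{\rho-\eta+o(1)}$. By (10) and the second inequality in (13),
$$
h(N)\le\Pi(N)\ln(2N^K)+N^{\rho-1/2+o(1)}\le N^{\rho-\eta+o(1)}.
$$
This holds for all large $N$, which contradicts the definition of $\rho$. ∎

### 4.3. Computation of the constants

*Proof of Theorem 1.* Write $d=\rho$ and $\delta=1/(3d)$. By Proposition 3, the polynomial $\Pi$ has degree at most $d$, and
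$$
E:=\sum_{k<d}\pi_kN^k\le N^{d-\frac1{2d}+o(1)}.
$$
Let $N/3\le n\le N$. Then $P(n)=(\ln Q_d)\,n^d/d!+O(E)$.

Consider one pair $(g_t,f_t)$. Write $g_t=ux^j/j!$ and $i=d-j$. Since $f_t$ is nonconstant and $\deg(g_tf_t)\le d$, we have $1\le\deg f_t\le i$. Let $\bar f_t=\mu x^i/i!$ be the term of degree $i$ in $f_t$, where $\mu$ is a nonnegative integer. We claim that
$$
0\le\Lambda(f_t(n))-\Lambda(\bar f_t(n))\le\big(f_t(n)-\bar f_t(n)\big)\ln(2N^K).
$$
If $\mu=0$, this follows from $e\le f_t(n)\le 2N^K$. If $\mu\ne0$, it follows from $\bar f_t(n)\ge1$ and $\Lambda'=\ln$.

We also have $\sum_tg_t(n)\big(f_t(n)-\bar f_t(n)\big)\le E$. So replacing every $f_t$ by $\bar f_t$ in (10) changes its right-hand side by $O(E\ln N)$. After this replacement, a pair with $\mu=0$ contributes nothing. A pair with $\mu\ne0$ contributes
$$
g_t(n)\,\Lambda(\bar f_t(n))
=\frac{u\mu\binom{d-1}{j}}{(d-1)!}\,n^d\ln n
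+\frac{u\mu}{i!\,j!}\Big(\ln\frac{\mu}{i!}-1\Big)n^d,
$$
and $u\mu\binom{d-1}{j}$ is a positive integer.

Summing over $t$, we find an integer $\kappa_N\ge0$ and a real number $a_N$ such that
$$
\frac{h(n)}{n^d}=\frac{\kappa_N}{(d-1)!}\ln n+a_N+O(N^{-\delta})
\qquad(N/3\le n\le N).\tag{15}
$$
If $\kappa_N=0$, then $d!\,a_N=\ln Q_d$ is the logarithm of a positive integer.

Formula (15) holds for both $N$ and $N+1$ at the two points $n=N$ and $n=\lceil N/2\rceil$. Subtracting the values at these two points eliminates $a_N$ and $a_{N+1}$, and gives $\kappa_{N+1}-\kappa_N=O(N^{-\delta})$. The $\kappa_N$ are integers, so they are eventually equal to a constant $\kappa$.

Put
$$
b(n)=\frac{h(n)}{n^d}-\frac{\kappa}{(d-1)!}\ln n.
$$
By (15), $b(n')-b(n)=O(n^{-\delta})$ whenever $n\le n'\le2n$. Summing along $n,2n,4n,\dots$ extends this bound to all $n'\ge n$. Hence $b(n)$ has a limit $a$, and $b(n)=a+O(n^{-\delta})$.

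If $\kappa\ge1$, this is (II). If $\kappa=0$, then $d!\,a=\lim d!\,a_N$ is a limit of logarithms of positive integers, so it equals $\ln Q$ for some $Q\in\mathbb N^*$. The value $Q=1$ would give $h(n)=O(n^{d-\delta})$, contrary to $\rho=d$. This is (I).

Example 3 shows that all the parameters occur. ∎

## 5. Asymptotic relation with the entropies

*Proof of Theorem 2.* (a) By Lemma 2, $h$ is not constant, and type (I) with $d=1$ is impossible. We substitute the formula of Theorem 1 in
$$
\ln W_G(k_1,\dots,k_s)=h(n)-\sum_ih(k_i).
$$
The error terms add up to $O(n^{d-\delta})$.

If $d=1$, the linear terms cancel, and $n\ln n-\sum_ik_i\ln k_i=nS_1(p)$. If $d\ge2$, we use
$$
n^d-\sum_ik_i^d=(d-1)\,n^dS_d(p)
$$
and
$$
n^d\ln n-\sum_ik_i^d\ln k_i=(d-1)\,n^d(\ln n)\,S_d(p)+O(n^d).
$$
These identities give the three cases.

(b) Suppose that $G$ and $\lambda$ exist. Then $G$ is nontrivial, and
$$
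h(2k)-2h(k)=\ln W_G(k,k)\asymp k^\alpha.
$$
Iterating along the powers of $2$ and using monotonicity, we get $h(n)=O(n^{\alpha+1})$. So $G$ has polynomial growth. Part (a) gives $\ln W_G(k,k)=k^{d+o(1)}$, and therefore $\alpha=d$.

Conversely, $\alpha=1$ is realized by the symmetric groups. An integer $\alpha=d\ge2$ is realized by the tower $H_A\rtimes\mathfrak S_A$ of Example 3. ∎

The integer indices also have a model that directly extends the case of vector spaces.

**Example 4.** Let $d\ge2$, and consider the nonunital associative $\mathbb F_q$-algebras in which every product of $d$ elements vanishes. The free algebra of rank $n$ is
$$
F_n=\bigoplus_{k=1}^{d-1}(\mathbb F_q^n)^{\otimes k}.
$$
An endomorphism is invertible exactly when it is invertible on $F_n/F_n^2$. Hence
$$
|\operatorname{Aut}F_n|=|GL_n(\mathbb F_q)|\,q^{\,n^3+\dots+n^d}.
$$
By Example 1, the number of decompositions of $F_n$ as a coproduct of free subalgebras of ranks $k_1,\dots,k_s$ is
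$$
\exp\big((d-1)(\ln q)\,n^dS_d(p)+O(n^{d-1})\big).
$$
Decomposing in two stages gives the cocycle identity of Section 2, and its limit is the chain rule of $S_d$, with weights $p_i^d$. For $d=2$, the count is $q^{\sum_{i<j}k_ik_j}$ times the Gaussian multinomial coefficient studied in [14].

The integrality of the exponent depends on each of the three ingredients of Definition 1. To see this, fix a real number $\alpha>1$ and put $r(n)=\lfloor n^{\alpha-1}\rfloor$.

1. *The intersection property.* The groups $G_A=(\mathbb F_2^{\,r(|A|)})^A\rtimes\mathfrak S_A$ satisfy all the axioms of a monoidal tower except (T3), which still holds for nested and for disjoint pairs. Here $h(n)\sim n^\alpha\ln2$.

2. *The symmetry.* Let $G_A$ be the product of the groups $\mathbb F_2^{\,r(|J|)-r(|J|-1)}$ over the nonempty intervals $J\subset A$. This family satisfies (T3) and is invariant under translations. Here $h(n)-h(n-1)=r(n)\ln2$, so $h(n)\sim n^\alpha(\ln2)/\alpha$.

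3. *The group law.* Let $X_A$ be the set of graphs without $4$-cycles whose edges lie in $A$. These sets satisfy (T1)–(T3), and $\ln|X_{[n]}|\asymp n^{3/2}$ by Kleitman and Winston [8].

In the first two examples, the indices of the subgroups given by consecutive blocks are Fontené-Ward coefficients whose growth rate is a multiple of $S_\alpha$.

We do not know whether (T3) can be replaced by finite generation in Theorem 1, nor whether the expansion of $\ln|G_n|$ continues with integer exponents below the leading degree.

## References

1. P. Baudot and D. Bennequin, *The homological nature of entropy*, Entropy 17 (2015).
2. T. Church, J. S. Ellenberg and B. Farb, *FI-modules and stability for representations of symmetric groups*, Duke Math. J. 164 (2015); arXiv:1204.4533.
3. T. Church, J. S. Ellenberg, B. Farb and R. Nagpal, *FI-modules over Noetherian rings*, Geom. Topol. 18 (2014); arXiv:1210.1854.
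4. J. D. Dixon and B. Mortimer, *Permutation Groups*, Graduate Texts in Mathematics 163, Springer, 1996.
5. D. Gorenstein, R. Lyons and R. Solomon, *The Classification of the Finite Simple Groups, Number 3*, Amer. Math. Soc., 1998.
6. G. Higman, *The orders of relatively free groups*, Proc. Internat. Conf. Theory of Groups (Canberra, 1965), Gordon and Breach, 1967.
7. P. Kleidman and M. Liebeck, *The Subgroup Structure of the Finite Classical Groups*, Cambridge University Press, 1990.
8. D. J. Kleitman and K. J. Winston, *On the number of graphs without 4-cycles*, Discrete Math. 41 (1982).
9. V. Landazuri and G. M. Seitz, *On the minimal degrees of projective representations of the finite Chevalley groups*, J. Algebra 32 (1974).
10. E. Ramos, D. Speyer and G. White, *FI-sets with relations*, arXiv:1804.04238.
11. O. Randal-Williams and N. Wahl, *Homological stability for automorphism groups*, Adv. Math. 318 (2017).
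12. H. Suyari, *Mathematical structure derived from the q-multinomial coefficient in Tsallis statistics*, arXiv:cond-mat/0401546.
13. J. P. Vigneaux, *Information structures and their cohomology*, arXiv:1709.07807.
14. J. P. Vigneaux, *Information theory with finite vector spaces*, IEEE Trans. Inform. Theory 65 (2019); arXiv:1807.05152.
15. J. P. Vigneaux, *A homological characterization of generalized multinomial coefficients related to the entropic chain rule*, arXiv:2003.02021.
16. H. Wielandt, *Beziehungen zwischen den Fixpunktzahlen von Automorphismengruppen einer endlichen Gruppe*, Math. Z. 73 (1960).
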